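# Optimal Speedup in Distributed Adversarial Linear Bandits with a Horizon-Free Number of Communication Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $N$ agents face the same oblivious adversarial linear bandit in dimension $d$ for $T$ steps and may communicate $R$ times. Let $S=\min\{N,R,d\}$. For action sets of polynomial size and $T\ge dS$, we prove that the minimax regret per agent is $\sqrt{dT/S}$, up to polylogarithmic factors. Thus $\tilde\Theta(\min\{N,d\})$ rounds are necessary and sufficient for the centralized rate, whereas published guarantees require a number of rounds linear in $T$. Our algorithm follows a fixed schedule and extends to kernel bandits. Our lower bound holds even if any agent can trigger a round at any time. The algorithm explores trimmed action sets at random and uses a shared coin to split the samples into independent streams. A multi-affine softmax of these streams then cancels the local estimation noise in expectation.

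## 1 Introduction

### 1.1 Distributed Adversarial Linear Bandits

An adversary fixes linear reward functions $f_1,\dots,f_T$ on an action set $\mathcal X\subset\mathbb R^d$. At step $t$, agent $n$ plays $x_t^n\in\mathcal X$ and observes only its own reward. Its regret is
$$\mathrm{Reg}_n=\max_{x\in\mathcal X}\sum_{t=1}^T f_t(x)-\mathbb E\sum_{t=1}^T f_t(x_t^n).$$
With polynomially many actions, an isolated agent can guarantee $\tilde O(\sqrt{dT})$. Agents that share everything after every step can guarantee $\tilde O(\sqrt{T+dT/N})$, which we call the centralized rate.

How often must the agents communicate to obtain this rate? If the reward function never changes, very few rounds suffice. The DUETS algorithm of Pavlovic, Salgia and Zhao (2024) uses a doubly logarithmic number, even for kernel bandits. For adversarial linear rewards, we know of no published algorithm that attains the centralized rate with $o(T)$ rounds.

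Both natural strategies fail. Freezing the policy between rounds costs $T/\sqrt R$. Updating it from local samples brings in the variance of a single agent's estimates, and the usual analysis then returns the isolated rate.

### 1.2 Main Results

We determine the trade-off between regret and rounds up to logarithmic factors.

- **Upper bound.** With $R$ equally spaced rounds, every agent can have regret $\tilde O(\sqrt{T(1+d/N+d/R)}+d)$. Each message contains $\tilde O(d)$ numbers. A version for kernel bandits replaces $d$ by the information gain.
- **Lower bound.** If $T\ge dS$, where $S=\min\{N,R,d\}$, then on some set of $O(Nd)$ actions every protocol has regret $\tilde\Omega(\sqrt{dT/S})$. This allows unlimited messages, shared randomness and rounds triggered by the data.

Our algorithm has a point of resemblance to DUETS. There, random exploration of a trimmed set does not depend on the rewards that it collects, so samples from different agents can be superposed, and a shared coin coordinates them for free.

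Against an adversary, the sets must also be trimmed between rounds. We therefore reserve a *pilot* stream of samples for all trimming decisions. Given the pilot, the other streams are non-adaptive and independent, and the shared coin gives each stream essentially the same conditional mean at every agent. We choose actions by a rule that is affine in each stream, so the noise of the streams disappears from the expected reward. The noise need only be small enough for the rule to output a probability vector, and this requirement produces the term $\sqrt{dT/R}$.

An adversary can also make a trimmed action good again. We show that such a recovery gives every agent negative regret, which pays for a restart.

### 1.3 Related Work

Cooperative adversarial bandits were introduced by Awerbuch and Kleinberg (2008). Cesa-Bianchi et al. (2016) and Bar-On and Mansour (2019) study multi-armed bandits on graphs, and Ito et al. (2020) treat linear bandits. Yi and Vojnović (2023) and Qiu, Zhang and Cesa-Bianchi (2026) allow agent-specific losses. These algorithms communicate throughout the horizon.

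The closest work is that of Patel et al. (2023), who study adversarial linear bandits with $R$ intermittent rounds. They obtain a linear speedup when $d\gtrsim N\sqrt{T/R}$, that is, when $R\gtrsim N^2T/d^2$. Their adversary may be adaptive and agent-specific, and our upper bound does not cover that model. Kanade, Liu and Radunović (2012) exploit obliviousness to save communication in a full-information problem, at a cost that is still linear in $T$.

Several of our tools have precedents:

- Restarts paid for by negative regret appear in Bubeck, Lee and Eldan (2017).
- Our floor on scores is a form of fixed share (Herbster and Warmuth, 1998).
- Lemma 2.3 uses the multiplicative update of online covering (Alon et al., 2009; see also Bhattacharya et al., 2023). Its reversal of time resembles that of Braverman et al. (2020).
- Taylor expansions evaluated at independent estimates are a known way to reduce bias (e.g., Koltchinskii and Li, 2023). Our symmetric version is the polar form of a Taylor polynomial (Ramshaw, 1989).

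## 2 Problem Formulation

The action set $\mathcal X$ consists of $K\ge2$ vectors of norm at most one in a Euclidean space. This includes the feature vectors of a kernel on a finite domain.

**Assumption 2.1.** The functions $f_t(x)=\langle\theta_t,x\rangle$ are fixed in advance, with $|f_t|\le1$ on $\mathcal X$ and $\|\theta_t\|\le B$ for a known $B\ge1$.

**Assumption 2.2.** Playing $x$ at step $t$, agent $n$ observes $y_t^n(x)\in[-1,1]$ with mean $f_t(x)$. The vectors $y_t^n(\cdot)$ are independent over $(n,t)$ and independent of the agents' coins.

Noiseless feedback is a special case. The agents have private coins and one shared coin. After any step, any agent may call a *round*, in which all agents exchange arbitrary messages through a server. A protocol has *budget* $R\in\mathbb N$ if its expected number of rounds is at most $R$ on every instance.

Fix $\lambda>0$. Call a sequence $x_1,\dots,x_k$ in $\mathcal X$ *novel* if
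$$x_i^\top\Big(\lambda I+\sum_{l<i}x_lx_l^\top\Big)^{-1}x_i>1\quad\text{for all }i.$$
Its elements are distinct, so $k\le K$. Let $\Gamma\ge1$ bound the length of every novel sequence, and put
$$L=\lceil\log_2(8KNT)\rceil\ge4,\qquad M=4\Gamma L,\qquad b=B\sqrt{2\lambda}.$$
The notation $\tilde O$ hides powers of $\log(KNTB)$.

### 2.1 Random designs on shrinking sets

Changing an exploration distribution is costly against an adversary, so we need designs that move little.

**Lemma 2.3.** There is a deterministic online procedure that receives nonempty sets $\mathcal X\supseteq\mathcal Y_1\supseteq\mathcal Y_2\supseteq\cdots$ and outputs distributions $e_t$ on $\mathcal Y_t$ with the following properties. With $e_0=0$ and $\Sigma_t=\frac\lambda MI+\sum_xe_t(x)xx^\top$,
$$\max_{x\in\mathcal Y_t}x^\top\Sigma_t^{-1}x\le2M,\qquad\sum_t\sum_x\big(e_t(x)-e_{t-1}(x)\big)_+\le L.$$

Suppose that an agent plays $a\sim e_t$ and observes $y$. The estimate $g(x)=y\,x^\top\Sigma_t^{-1}a$ has mean $\tilde f_t(x)=f_t(x)-\frac\lambda Mx^\top\Sigma_t^{-1}\theta_t$. For $x\in\mathcal Y_t$, the lemma and Cauchy–Schwarz give
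$$|g(x)|\le2M,\qquad\mathbb E\,g(x)^2\le2M,\qquad|\tilde f_t(x)-f_t(x)|\le b.\tag{1}$$

### 2.2 A multi-affine softmax

Fix a temperature $W>0$ and vectors $c,z^1,\dots,z^L$ indexed by a finite set. Let $\Phi(c)=W\ln\sum_xe^{c(x)/W}$ and $p=\nabla\Phi(c)$. Write $\mathrm{Avg}_k$ for the average over ordered $k$-tuples of distinct indices $i_1,\dots,i_k\in\{1,\dots,L\}$. Define
$$P(c;z)=\sum_{k=0}^L\frac1{k!}\mathrm{Avg}_k\,\nabla^k\Phi(c)[z^{i_1}-c,\dots,z^{i_k}-c],\qquad q(c;z)=\sum_{i=1}^L\nabla_{z^i}P(c;z).$$
Both are affine in each $z^i$ separately. They also depend very little on the center $c$.

**Lemma 2.4.** We always have $\|q\|_1\le L\prod_i\max\{1,2\|z^i-c\|_\infty/W\}$. If $\|z^i-c\|_\infty\le W/4$ for all $i$, then:

(a) $q$ is a probability vector, and $P\ge\max_xc(x)-W/2$.

(b) $\|\nabla_cP\|_1\le2^{-L}$ and $\|\nabla_{z^i}P\|_1\le2/L$.

(c) $0\le\nabla_cP+q\le2p$ coordinatewise, and restricting all vectors to a nonempty subset of coordinates does not increase $P$.

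## 3 The TRIOS Algorithm

TRIOS (TRimmed sets with Independent Observation Streams) works on levels $j=0,\dots,L-1$. Its parameters are
$$\tau=\lceil T/R\rceil,\qquad\alpha=\frac1{100L^2},\qquad H=\sqrt T+\sqrt{M(T/N+\tau)}+M+bT,$$
$$\rho_j=\frac{2^{-j}}{\sum_{k=0}^{L-1}2^{-k}},\qquad\pi_j=\frac{\alpha\rho_j}{L+1},\qquad W_j=\frac{7000LH}{\pi_j},\qquad D_j=\frac{W_j}\alpha.$$
Both $W_j$ and $D_j$ double from one level to the next. The product $\Lambda=\rho_jD_j=O(L^6H)$ does not depend on $j$.

Each agent keeps its own copy of the following state.

- A rank $r(x)\in\{0,\dots,L-1\}$ for each action. The trimmed sets are $\mathcal X_j=\{x:r(x)\le j\}$, so $\mathcal X_{L-1}=\mathcal X_L=\mathcal X$.
- For each level, a design $e_j$, obtained by feeding $\mathcal X_{j+1}$ to Lemma 2.3 at the start of every step.
- For each level, estimates $z_{j,0},\dots,z_{j,L}$ of the cumulative reward function. Stream $0$ is the pilot.
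- For each level, an offset $\beta_j(x)$ for each action.

A *reset* sets all ranks, estimates and offsets to zero and restarts the design procedures. Let $c_j=z_{j,0}+\beta_j$. We write $P_j$ and $q_j$ for the functions of Section 2.2 on the coordinates $\mathcal X_j$, with temperature $W_j$, center $c_j$ and arguments $z^i=z_{j,i}+\beta_j$.

At each step the shared coin draws an independent *role*, which is the same for all agents. The role is $(j,i)$ with probability $\pi_j$ for each $0\le i\le L$, and $(j,\star)$ with probability $(1-\alpha)\rho_j$.

**Algorithm 1 (TRIOS, agent).** Reset. Then, for $t=1,\dots,T$:

1. *Play.* In role $(j,i)$, play $a\sim e_j$ and add $g/\pi_j$ to $z_{j,i}$. In role $(j,\star)$, play from $q_j$ and discard the observation. If $q_j$ is not a probability vector, play any action.
2. *Floor.* For every $j$ and $x\in\mathcal X_j$, increase $\beta_j(x)$ by the least nonnegative amount that makes $c_j(x)\ge\max_{\mathcal X_j}c_j-LW_j$.
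3. *Test and trim.* For every $x$, with $j=r(x)$, compute $\hat\Delta(x)=\max_{\mathcal X_j}z_{j,0}-z_{j,0}(x)$.
   - If some $x$ has $r(x)\ge1$ and $\hat\Delta(x)<D_{r(x)}/4$, record an *alarm* and reset.
   - Otherwise, add one to the rank of every $x$ with $r(x)<L-1$ and $\hat\Delta(x)>D_{r(x)}$.
4. *Communicate.* If $\tau$ divides $t$, send all estimates and report whether an alarm occurred since the previous round.

**Algorithm 2 (TRIOS, server).** If any agent reports an alarm, tell all agents to reset. Otherwise, replace each $z_{j,i}$ at every agent by its average over the agents.

An alarm does not trigger a round, so there are at most $R$ rounds. The estimates are linear functions, so a message consists of $L(L+1)$ vectors and one bit. The sets $\mathcal X_j$ are never empty, because a maximizer of $z_{0,0}$ on $\mathcal X_0$ keeps rank zero.

## 4 Performance Analysis

**Theorem 4.1.** Under Assumptions 2.1 and 2.2, TRIOS guarantees for every agent
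$$\mathrm{Reg}_n=O\Big(L^7\Big(\sqrt T+\sqrt{\Gamma T/N}+\sqrt{\Gamma T/R}+\Gamma+BT\sqrt\lambda\Big)\Big).$$

**Corollary 4.2.** With suitable $\lambda$ and $\Gamma$, the following bounds hold.

(a) If $\mathcal X\subset\mathbb R^d$, then $\mathrm{Reg}_n=\tilde O\big(\sqrt{T(1+d/N+d/R)}+d\big)$.

(b) For a kernel, let $\gamma_k$ be the maximum of $\frac12\ln\det(I+\mathbf K)$ over Gram matrices $\mathbf K$ of $k$ actions, with repetitions allowed. Put $N'=\min\{N,R\}$ and $\gamma=1+\gamma_{N'T}$. Then $\mathrm{Reg}_n=\tilde O\big(\sqrt T+B\sqrt{\gamma T/N'}+\gamma\big)$.

For $R=N$, constant $B$ and $N\le\gamma\le T/N$, part (b) gives total regret $\tilde O(\sqrt{NT\gamma})$. This is the rate that DUETS attains for a fixed reward function.

**Theorem 4.3.** There is a universal constant $c_0>0$ such that the following holds. Let $d\ge2$, $S=\min\{N,R,d\}$ and $T\ge dS$. There is a set of at most $200Nd$ unit vectors in $\mathbb R^d$ on which every protocol with budget $R$ satisfies
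$$\frac1N\sum_n\mathrm{Reg}_n\ge\frac{c_0}{\ln(2Nd)}\sqrt{\frac{dT}S}$$
for some instance with $B=1$ and observations in $\{-1,1\}$.

When $T\ge dS$, Corollary 4.2(a) reads $\tilde O(\sqrt{dT/S})$, so the two bounds match for action sets of polynomial size. We do not claim optimality for exponentially many actions or for shorter horizons. The lower bound uses independent observation noise and more actions than dimensions. Constants and logarithms have not been optimized.

*Proof outline for Theorem 4.1.* We may assume $b\le1$, since otherwise the bound is trivial. A *run* of an agent is a nonempty interval $(t_0,t_1]$ from one of its resets to the next, or to the horizon. Within a run, let
$$F_t=\sum_{s=t_0+1}^tf_s,\qquad\Delta_t(x)=\max F_t-F_t(x).$$
The initial reset and those ordered by the server are called *common*. A run is *alarmed* if it ends with the agent's own alarm, or if it both begins and ends with a common reset.

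Let $\mathcal P_t$ be the $\sigma$-field generated by the roles and all agents' pilot samples up to step $t$. It determines all ranks, offsets and resets up to that step, as well as the designs for step $t+1$. Given $\mathcal P_t$, the samples taken so far in roles $(j,i)$ with $i\ge1$ are independent. For $i\ge1$, let $\mu_{j,i}$ be the conditional mean of $z_{j,i}$. It is obtained by replacing every $g$ by its mean $\tilde f$.

**Lemma 4.4.** There are decreasing events $A_t\in\mathcal P_t$ with $\Pr(A_T)\ge1-2^{-20L}$ such that, on $A_t$, the following hold for every agent and level through step $t$.

(a) On $\mathcal X_j$, the pilot $z_{j,0}$ and all $\mu_{j,i}$ are within $W_j/16$ of the current $F_s$, both before and after averaging.

(b) At the end of step $t$, all $z_{j,i}$ are bounded by $2MT/\pi_j$ on $\mathcal X_j$. Given $\mathcal P_t$, each has the accuracy in (a) with probability at least $1-2^{-20L}$.

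(c) At the start of step $s$, every maximizer of $F_s$ has rank zero, and $\Delta_s\le3D_j$ on $\mathcal X_{j+1}$.

(d) Every completed alarmed run contains steps $s<\sigma$ and an action $x$ such that, for some level $j$, we have $x\in\mathcal X_j$ at the start of step $\sigma$ and $\Delta_s(x)-\Delta_\sigma(x)\ge D_j/10$.

Fix an agent. Let $\bar P_j$ and $\bar q_j$ be $P_j$ and $q_j$ with $\mu_{j,i}$ in place of $z_{j,i}$ for $i\ge1$. Let $Y_{j,t}$ be the change in $\bar P_j$ during line 1 of step $t$ if the role is $(j,i)$ with $i\ge1$, and zero otherwise. With $e_{j,t}$ denoting the design at step $t$, define the *virtual gain*
$$V_t=\sum_j\rho_j\big((1-\alpha)Y_{j,t}+\alpha\langle e_{j,t},f_t\rangle\big).$$

**Lemma 4.5.** On $A_{t-1}$, we have $|V_t|\le9/\alpha$ and
$$\mathbb E[f_t(x_t^n)\mid\mathcal P_{t-1}]\ge\mathbb E[V_t\mid\mathcal P_{t-1}]-b-1/T.$$

**Lemma 4.6.** On $A_T$, the quantity $\max F_{t_1}-\sum_{t=t_0+1}^{t_1}V_t$ is at most $\Lambda/25$ for every run, and at most $-\Lambda/25$ for every alarmed run.

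The alarmed runs therefore pay for all other runs except the last. Appendix A gives the complete proofs.

## Appendix A

### A.1 Proof of Theorem 4.1 and Corollary 4.2

We first assume the lemmas. A run that is neither alarmed nor last must begin with the agent's own alarm, so it directly follows an alarmed run. Also, the best total reward is at most the sum of the best rewards of the runs. Lemma 4.6 thus gives, on $A_T$,
$$\max_x\sum_tf_t(x)-\sum_tV_t\le\Lambda/25.$$
By Lemma 4.5, $\mathbb Ef_t(x_t^n)\ge\mathbb E[\mathbf 1_{A_{t-1}}V_t]-b-1/T-\Pr(A_T^c)$. Summing over $t$ and using $|\mathbf 1_{A_{t-1}}V_t|\le9/\alpha$ outside $A_T$, we obtain
$$\mathrm{Reg}_n\le\frac\Lambda{25}+bT+1+\frac{11T}\alpha2^{-20L}=O(L^6H).$$
This proves the theorem.

For the corollary, each term of a novel sequence more than doubles $\det(I+\lambda^{-1}\sum_lx_lx_l^\top)$. In $\mathbb R^d$, this determinant is at most $(1+K/\lambda)^d$. Part (a) follows with $\lambda=1/(B^2T)$ and $\Gamma=d\log_2(1+KB^2T)$.

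For (b), put $k=N'T$, $\Gamma=\lfloor3\gamma_k\rfloor+1$ and $\lambda=2\Gamma/k$. If $\Gamma>k$, the claim is trivial. Otherwise, suppose that a novel sequence of length $\Gamma$ exists, and repeat each term $\lfloor k/\Gamma\rfloor\ge1/\lambda$ times. This gives $2\gamma_k\ge\Gamma\ln2>2\gamma_k$, a contradiction. Hence Theorem 4.1 applies with this $\Gamma$. ∎

### A.2 Proof of Lemma 2.3

Start with weights $w(x)=1/K$. On receiving $\mathcal Y_t$, repeat the following update.

1. Let $G=\lambda I+\sum_{x\in\mathcal Y_t}w(x)xx^\top$, and let $a\in\mathcal Y_t$ maximize $\ell=a^\top G^{-1}a$.
2. If $\ell\le2$, stop and call the weights $w_t$.
3. Otherwise put $v=G^{-1}a/\ell$, and multiply $w(x)$ by $1+\langle x,v\rangle^2$ for all $x\in\mathcal Y_t$.

In each update, $\langle a,v\rangle=1$, $\langle x,v\rangle^2\le1$ on $\mathcal Y_t$, and
$$\lambda\|v\|^2+\sum_{x\in\mathcal Y_t}w(x)\langle x,v\rangle^2=1/\ell<1/2.\tag{2}$$
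After $U$ updates, the total weight is therefore at most $Z=1+U/2$.

To bound $U$, order the actions so that every set received so far is a prefix. Scan them in this order, keeping an action whenever it extends the kept actions to a novel sequence. The kept set $\mathcal C$ has size $k\le\min\{\Gamma,K\}$. Every $a\in\mathcal Y_t$ satisfies
$$aa^\top\preceq\lambda I+\sum_{x\in\mathcal C\cap\mathcal Y_t}xx^\top.$$
Together with (2), this gives $\sum_{x\in\mathcal C\cap\mathcal Y_t}\langle x,v\rangle^2\ge1/2$ in each update.

Since $\log_2(1+s)\ge s$ on $[0,1]$, each update raises $\sum_{x\in\mathcal C}\log_2(Kw(x))$ by at least $1/2$. If $U\ge1$, then $k\ge1$ and
$$Z-1\le k\log_2(KZ)\le k\log_2(4Kk)+Z/4.$$
Hence $Z\le2k\log_2(4Kk)\le M$. In particular, the loop terminates.

Let $u_t$ be uniform on $\mathcal Y_t$. Output $e_t=w_t\mathbf 1_{\mathcal Y_t}/M+\eta_tu_t$, where $\eta_t\in[0,1]$ is the remaining mass. Then $\Sigma_t\succeq G/M$, which proves the first claim.

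The total upward movement of the first summand is at most one. For the second, set $\eta_0=1$ and $u_0=0$, and use
$$(\eta_tu_t-\eta_{t-1}u_{t-1})_+\le(\eta_t-\eta_{t-1})_+u_t+(u_t-u_{t-1})_+.$$
The mass $\eta_t$ increases only through deletions, by at most one in total. For the $i$th action in our order, $u_t$ is nondecreasing until its deletion and never exceeds $1/i$. The total upward movement is thus at most $3+\ln K\le L$. ∎

### A.3 Proof of Lemma 2.4

The derivative of $p(x)$ in direction $v$ is $p(x)(v(x)-\langle p,v\rangle)/W$. By induction,
$$\nabla^kp(x)[v_1,\dots,v_k]=p(x)\sum_{x_1,\dots,x_k}\prod_{l=1}^kp(x_l)\,\frac{v_l(x)+v_l(x_1)+\dots+v_l(x_{l-1})-l\,v_l(x_l)}W.$$
Therefore
$$|\nabla^kp(x)[v_1,\dots,v_k]|\le k!\,p(x)\prod_l\frac{2\|v_l\|_\infty}W.\tag{3}$$

Let $h_k=\frac1{k!}\mathrm{Avg}_k\nabla^kp[z^{i_1}-c,\dots,z^{i_k}-c]$. Deleting one entry of a uniform $k$-tuple leaves a uniform $(k-1)$-tuple. Differentiating $P$ thus gives
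$$q=\sum_{k=0}^{L-1}h_k,\qquad\nabla_cP=\sum_{k=0}^Lh_k-\sum_{k=0}^{L-1}h_k=h_L.$$
The general bound on $\|q\|_1$ follows from (3).

Now suppose that all $\|z^i-c\|_\infty\le W/4$. Then $h_0=p$ and $|h_k|\le2^{-k}p$. For $k\ge1$, the entries of $h_k$ sum to zero, because those of $p$ sum to one. This shows that $q$ is a probability vector, that $\|\nabla_cP\|_1\le2^{-L}$, and that $0\le\nabla_cP+q\le2p$.

For $k\ge1$, (3) bounds the $k$th term of $P$ by $2^{1-k}W/4$ in absolute value. Hence $P\ge\Phi(c)-W/2$, which completes (a). A given index occurs in a fraction $k/L$ of the $k$-tuples, so $\|\nabla_{z^i}P\|_1\le\sum_{k\ge1}2^{1-k}/L=2/L$.

Finally, lower one coordinate of $c$ and of every $z^i$ by the same amount. This preserves the differences $z^i-c$ and does not increase $P$, since $\nabla_cP+q\ge0$. As the amount tends to infinity, $P$ tends to its value with that coordinate deleted. ∎

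### A.4 Proof of Lemma 4.4

We use Freedman's inequality (1975) in the following form. Suppose that martingale differences are bounded by $a$ in absolute value, and that their conditional variances sum to at most $v$. Then their sum exceeds $\sqrt{2vu}+2au/3$ in absolute value with probability at most $2e^{-u}$. We take $u=20L$.

**Concentration.** Fix an agent $n$, a role $(j,i)$, an action $x$, and times $t_0\le\kappa\le t'$ with $t'-\kappa\le\tau$. Let $I_s$ indicate that step $s$ has this role. Put $\omega_{s,n'}=1/N$ for $s\le\kappa$, and $\omega_{s,n'}=\mathbf 1\{n'=n\}$ for $s>\kappa$. Define
$$\Xi=\frac1{\pi_j}\sum_{s=t_0+1}^{t'}I_s\sum_{n'}\omega_{s,n'}\,\chi_s^{n'}\big(g_s^{n'}(x)-\tilde f_s^{n'}(x)\big),$$
where $\chi_s^{n'}$ indicates that $x$ lies in agent $n'$'s set $\mathcal X_{j+1}$ at the start of step $s$.

Let $A_t$ be the event that, for all such choices with $t'\le t$,
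$$\sum_{s=t_0+1}^{t'}I_s\le2\pi_j(t'-t_0)+2u,\qquad\Big|\sum_{s=t_0+1}^{t'}\Big(\frac{I_s}{\pi_j}-1\Big)f_s(x)\Big|\le\frac{W_j}{48},\tag{4}$$
and also $|\Xi|\le W_j/48$ whenever $i=0$.

Each inequality in (4) fails with probability at most $2e^{-u}$. For the first, take $a=1$ and $v=\pi_j(t'-t_0)$. For the second, take $a=1/\pi_j$ and $v=T/\pi_j$.

Condition on roles that satisfy (4). By (1), $\Xi$ is a sum of martingale differences with
$$a=\frac{4M}{\pi_j},\qquad v=\frac{4M(T/N+\tau)}{\pi_j}+\frac{8Mu}{\pi_j^2}.$$
Hence $|\Xi|\le7uH/\pi_j\le W_j/48$, except with probability $2e^{-u}$. For $i\ge1$, the same argument applies conditionally on $\mathcal P_t$ on the event $A_t$. There are at most $2^{5L}$ choices of indices, so $\Pr(A_T^c)\le6\cdot2^{5L}e^{-20L}\le2^{-20L}$.

The first inequality in (4) also gives
$$\frac b{\pi_j}\sum_{s\le t}I_s\le\frac{4uH}{\pi_j}\le\frac{W_j}{48}.\tag{5}$$

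**Induction.** Work on $A_t$. Along with (a), we prove that the following hold after line 3 of each step $s$ of a run, unless the agent has an alarm at that step.

1. If $r(x)\le j$, then $\Delta_{s'}(x)\le D_j+W_j$ for all $t_0\le s'\le s$.
2. If $r(x)>j$, then $\Delta_{s'}(x)\ge D_j-W_j$ for some $t_0<s'\le s$.
3. If $r(x)\ge1$, then $\Delta_s(x)>2$.

These statements hold at $s=t_0$. Since $D_j+W_j<D_{j+1}-W_{j+1}$, statements 1 and 2 imply
$$\mathcal X_j\text{ of agent }n\ \subseteq\ \mathcal X_{j+1}\text{ of agent }n'\tag{6}$$
at any time when the two agents' current runs have the same start.

Assume the statements before step $s$. Averaging occurs only when all current runs have the same start. Every estimate therefore has the weights $\omega$ above, where $\kappa$ is the last averaging time in the run, or $t_0$ if there is none. For $x\in\mathcal X_j$, nesting and (6) show that every indicator $\chi$ with nonzero weight equals one.

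The error of $z_{j,i}(x)$ is then the sum of three terms: $\Xi$, the sampling error in (4), and a bias bounded by (5). The error of $\mu_{j,i}(x)$ consists of the last two. This proves (a). With (1) and a union bound over $x$, it also proves (b).

Gaps change by at most two per step. By statement 3, every maximizer of $F_s$ has rank zero at the start of step $s$. Hence $|\hat\Delta(x)-\Delta_s(x)|\le W_k/8$ for an action of rank $k$. We now check the three statements at step $s$.

- If $x$ keeps rank $k<L-1$, then $\Delta_s(x)\le D_k+W_k$. If it is promoted, then $\Delta_s(x)\le D_k+W_k+2\le D_{k+1}$. At the top rank, $\Delta_s(x)\le2T\le D_{L-1}$. This gives statement 1.
- A promotion from rank $k$ requires $\Delta_s(x)\ge D_k-W_k>2$. This gives statement 2, and statement 3 for promoted actions.
- Without an alarm, an action of rank $k\ge1$ has $\Delta_s(x)\ge D_k/4-W_k>2$. This completes statement 3.

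The remaining claim in (c) follows from statement 1 and $2D_j+2W_j+2\le3D_j$.

**Alarmed runs.** If the run begins with a common reset, let $\sigma$ be the first later step at which any agent has an alarm. Otherwise let $\sigma$ be the step of the agent's own alarm. In both cases $\sigma\le t_1$, and the run of the agent with the alarm also starts at $t_0$.

Let $x$ cause this alarm, with rank $k\ge1$ at that agent. Statement 2 provides $s<\sigma$ with
$$\Delta_s(x)-\Delta_\sigma(x)\ge\frac{D_k-W_k}2-\Big(\frac{D_k}4+W_k\Big)\ge\frac{D_k}5.$$
By (6), claim (d) holds with $j=\min\{k+1,L-1\}$. ∎

### A.5 Proof of Lemma 4.5

Condition on $\mathcal P_{t-1}$, and evaluate all quantities at the start of step $t$. The estimates $z_{j,1},\dots,z_{j,L}$ use disjoint sets of samples and are independent. Since $q_j$ is multi-affine, its conditional mean is exactly $\bar q_j$. By Lemmas 4.4(a) and 2.4(a), this is a probability vector.

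Let $J$ be the number of these streams that violate the accuracy in Lemma 4.4(b). If $J=0$, then $q_j$ is a probability vector. In all cases $\|q_j\|_1\le LT^J$, because $8MT/(\pi_jW_j)\le T$. Replacing an invalid $q_j$ by an arbitrary action therefore changes the expected reward by at most
$$(L+1)\,\mathbb E[T^J\mathbf 1\{J\ge1\}]\le(L+1)\big((1+T2^{-20L})^L-1\big)\le1/T.$$
The role at step $t$ is independent of the past, so the expected reward is at least
$$\sum_j\rho_j\big((1-\alpha)\langle\bar q_j,f_t\rangle+\alpha\langle e_{j,t},f_t\rangle\big)-1/T.$$

In role $(j,i)$ with $i\ge1$, only one argument of $\bar P_j$ changes in line 1. As $\bar P_j$ is affine in that argument, $Y_{j,t}=\langle\nabla_{z^i}\bar P_j,\tilde f_t\rangle/\pi_j$, where $\tilde f_t$ corresponds to $e_{j,t}$. Averaging over the role gives
$$\mathbb E[Y_{j,t}\mid\mathcal P_{t-1}]=\langle\bar q_j,\tilde f_t\rangle\le\langle\bar q_j,f_t\rangle+b.$$
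This proves the stated inequality. Finally, at most one $Y_{j,t}$ is nonzero, and Lemma 2.4(b) gives $\rho_j|Y_{j,t}|\le4\rho_j/(L\pi_j)\le8/\alpha$. Hence $|V_t|\le9/\alpha$. ∎

### A.6 Proof of Lemma 4.6

Fix a run and a maximizer $x^*$ of $F_{t_1}$, and let $F^*=F_{t_1}(x^*)$. All sums over $t$ range over the run.

**Exploration.** Set $e_{j,t}=0$ outside the run. The total downward movement of the design then equals its total upward movement, which is at most $L$. Summation by parts and Lemma 4.4(c) give
$$F^*-\sum_t\langle e_{j,t},f_t\rangle=\sum_t\langle e_{j,t},\Delta_t-\Delta_{t-1}\rangle=\sum_t\langle e_{j,t}-e_{j,t+1},\Delta_t\rangle\le3LD_j.\tag{7}$$

**Exploitation.** Follow $\bar P_j$ from its initial value $W_j\ln K$ to the end of line 2 of step $t_1$. By Lemma 4.4(a), the arguments stay within $W_j/8+2\le W_j/4$ of the center, including along the segments between consecutive states. So Lemma 2.4 applies throughout. Apart from the increments $Y_{j,t}$, the potential changes in four ways.

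- *The pilot moves.* This happens at most $2T$ times, each time by at most $W_j/4$. By Lemma 2.4(b), the total effect is at most $2T2^{-L}W_j/4\le W_j/16$.
- *The means $\mu_{j,i}$ are averaged.* The roles are shared, so the agents' means differ only through their biases. By (5), the total movement of each mean due to averaging is at most $W_j/24$. By Lemma 2.4(b), the total effect is at most $W_j/12$.
- *An offset is raised.* By Lemma 2.4(c), the derivative is at most $2\exp((c_j(x)-\max_{\mathcal X_j}c_j)/W_j)$. Integrating up to the floor gives at most $2W_je^{-L}$. There are at most $KT$ raises, which contribute at most $W_j/4$.
- *An action leaves $\mathcal X_j$.* This does not increase the potential.

By Lemma 2.4(a), the final potential is at least $F^*+\beta_j(x^*)-9W_j/16$, where $\beta_j(x^*)\ge0$ is the final offset. Since $\frac1{16}+\frac1{12}+\frac14+\frac9{16}<1$ and $1+\ln K\le L$,
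$$\sum_tY_{j,t}\ge F^*+\beta_j(x^*)-LW_j.\tag{8}$$
Combining (7) and (8) over the $L$ levels yields
$$F^*-\sum_tV_t\le4L^2\alpha\Lambda-(1-\alpha)\sum_j\rho_j\beta_j(x^*).\tag{9}$$
As $4L^2\alpha=1/25$, the first claim follows.

**The gain from a recovery.** Suppose that the run is alarmed, and take $j,x,s,\sigma$ from Lemma 4.4(d). After line 2 of any step $t$, all $a,a'\in\mathcal X_j$ satisfy
$$\beta_j(a)\ge\beta_j(a')+F_t(a')-F_t(a)-(L+1/8)W_j.$$
Apply this at step $s$, with $a=x$ and $a'$ a maximizer of $F_s$. Apply it again at step $\sigma$, with $a=x^*$ and $a'=x$. These actions lie in $\mathcal X_j$ at those steps, by Lemma 4.4(c,d) and because the sets only shrink. Offsets never decrease, so at the end of the run
$$\beta_j(x^*)\ge\Delta_s(x)-\Delta_\sigma(x)-3LW_j\ge(1/10-3L\alpha)D_j.$$
The term subtracted in (9) is thus at least $(1-\alpha)(1/10-3L\alpha)\Lambda\ge2\Lambda/25$. ∎

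### A.7 Proof of Theorem 4.3

**Case $S=d$.** Take $\mathcal X=\{v,-v\}$ for a unit vector $v$, and draw the $\theta_t$ independently and uniformly from $\mathcal X$. Every agent has expected reward zero, while the best action has expected reward at least $\sqrt{T/2}$. Some fixed sequence therefore forces this regret. The bound holds for all parameter values.

**Case $S=N$.** Take the standard basis as the action set. A single learner with $NT\ge d$ pulls can simulate the team. We use the stochastic lower bound from the proof of Theorem 5.1 of Auer et al. (2002): for $k\ge d$ pulls, there are Bernoulli instances with one mean $1/2+\epsilon$ and all others $1/2$ that force pseudo-regret $\Omega(\sqrt{dk})$. Rescale the observations to $\{-1,1\}$, take $k=NT$ and divide by $N$.

**Case $S=R$.** The idea is to hide a short burst of reward that no single agent can detect. Put $K=200Nd$ and $\zeta^2=4\ln K/d$. If $\zeta>1/2$, then $d<16\ln K$. If $T<800R$, then $d<800$. In either situation the bound $\sqrt{T/2}$ suffices, so we assume that neither occurs.

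There are $K$ unit vectors whose pairwise inner products are at most $\zeta$ in absolute value. Indeed, two random sign vectors scaled by $d^{-1/2}$ violate this with probability at most $2e^{-d\zeta^2/2}=2/K^2$. Let $\mathcal X$ be such a set.

Choose $800R$ disjoint blocks of $\ell=\lfloor T/(800R)\rfloor$ consecutive steps. Let $\mathbb P_0$ be the law under $\theta_t\equiv0$. By the budget constraint, some block contains a round with $\mathbb P_0$-probability at most $1/800$. Fix this block, and set
$$\nu=2+\ln N,\qquad\epsilon=\min\{1,(2\nu\zeta^2\ell)^{-1/2}\}.$$
For $a\in\mathcal X$, let $\mathbb P_a$ be the law when $\theta_t=\epsilon a$ inside the block and $\theta_t=0$ elsewhere.

Let $\mathcal H$ consist of all coins and all observations before the block. Its law is the same in all these instances. Given $\mathcal H$, define the *silent trajectory* of an agent as its behavior in the block if no other agent calls a round, stopped at its own first call. These trajectories are independent across agents. A round occurs in the block exactly when one of them contains a call.

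Let $p_n$ be the conditional $\mathbb P_0$-probability that trajectory $n$ contains a call. By Markov's inequality, with probability at least $1/2$ over $\mathcal H$ we have $\prod_n(1-p_n)\ge1-1/400$, and hence $\sum_np_n\le1/200$. Condition on such an $\mathcal H$.

Let $E_{n,a}$ be the event that trajectory $n$ contains a call or plays $a$ more than $\zeta^2\ell$ times. A trajectory plays at most $\zeta^{-2}\le d$ actions this often. Therefore
$$\frac1K\sum_a\sum_n\mathbb P_0(E_{n,a})\le\frac1{200}+\frac{Nd}K=\frac1{100}.\tag{10}$$

To transfer this bound to $\mathbb P_a$, modify the observations of trajectory $n$ so that $a$ has mean zero after its first $\lfloor\zeta^2\ell\rfloor$ pulls. This does not change the probability of $E_{n,a}$. The predictable means $m_t$ of the modified observations always satisfy
$$\sum_tm_t^2\le2\epsilon^2\zeta^2\ell\le1/\nu.$$

The likelihood ratio with respect to $\mathbb P_0$ is $Z=\prod_t(1+m_ty_t)\le\exp(\sum_tm_ty_t)$. Under $\mathbb P_0$, the process $\exp(\nu\sum m_ty_t-\frac{\nu^2}2\sum m_t^2)$ is a supermartingale, so $\mathbb E_0Z^\nu\le e^{\nu/2}$. Hölder's inequality gives
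$$\mathbb P_a(E_{n,a})\le e^{1/2}\,\mathbb P_0(E_{n,a})^{1-1/\nu}.$$
By concavity and (10),
$$\frac1K\sum_a\sum_n\mathbb P_a(E_{n,a})\le e^{1/2}N^{1/\nu}100^{-(1-1/\nu)}\le\frac{e^{3/2}}{10}<\frac12.$$

Now draw $a$ uniformly and remove the conditioning. With probability at least $1/4$, no round occurs in the block and every agent plays $a$ at most $\ell/4$ times there. Each other play in the block loses at least $\epsilon/2$ against $a$, and no play ever gains against $a$. For some $a$, the average regret is therefore at least
$$\frac{3\epsilon\ell}{32}=\frac3{32}\min\Big\{\ell,\sqrt{\frac{d\ell}{8\nu\ln K}}\Big\}.$$
Finally, $\ell\ge T/(1600R)$, the assumption $T\ge dR$ gives $T/R\ge\sqrt{dT/R}$, and $\nu\ln K=O(\ln^2(2Nd))$. This proves the theorem. ∎
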